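# Efficient Coverage of a Large Convex Region Forces Dense Teams of Dubins Vehicles to Align

Claude

*Autonomous unpublished manuscript*

**Abstract—** A team of $m$ unit-speed vehicles with turning radius $\rho$ waits for targets that appear rarely and uniformly in a convex region of area $A$. By comparing two particular policies, Enright, Savla and Frazzoli argued that optimal behavior changes from territorial to gregarious as the density $\rho^2m/A$ grows. We prove that such a change occurs in every near-optimal policy, provided the team is large and the region is large compared with $\rho$. Suppose the mean wait is within 0.3% of the optimum. Then, on average over time, more than 98% of the vehicles are isolated at sufficiently low density, while at sufficiently high density more than half travel in large local groups along a common axis. A dense team without such groups waits at least 5.7% longer than necessary. For targets with short deadlines, we find the high-density optimum and show that attaining it requires almost all vehicles to align. The results also hold for double integrators. The main tool is a sharp lower bound on the area left uncovered by strips with a given distribution of directions.

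## I. INTRODUCTION

Aircraft that must inspect rare events spend most of their time waiting, so their performance depends on how they loiter. Agents that can stop and start freely should spread out and guard separate territories. An aircraft can quickly reach only a thin region ahead of it, and the best collective behavior is less clear.

Enright, Savla and Frazzoli [1] studied this problem for Dubins vehicles. They showed that a territorial policy is asymptotically optimal at low density, and that a formation policy is within a constant factor of optimal at high density. From this they inferred a phase transition, and they proposed efficiency as a possible cause of gregarious behavior in nature. The analysis is developed in [2], extended to other robots in [3], and surveyed in [4].

These works compare selected policies. They do not show that an optimal team must be coordinated, and constant-factor estimates cannot show it: vehicles circling independently at random already achieve the optimal order $m^{-1/3}$ (Remark 5.2). To decide whether efficiency causes collective order, one needs a lower bound that holds for all disordered policies and exceeds the cost of an ordered one.

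This paper makes three contributions.

1) We bound from below the area left uncovered by a family of strips, in terms of how strongly one direction dominates locally (Theorem 3.5).

2) We deduce a high-density lower bound on the cost of any policy in terms of its degree of alignment (Theorem 4.1). At perfect alignment it reduces to the bound of [1].

3) For regions large compared with the turning radius, we prove that near-optimal teams are territorial at low density and mostly aligned at high density (Theorem 6.1). For short deadlines, the alignment is asymptotically complete (Theorem 6.3).

In Vicsek's model [5], order results from a prescribed interaction rule. In Onsager's theory of hard rods [6], it results from excluded volume. Our vehicles have no interaction rule and may pass through one another, so order results from the objective alone.

The geometric argument is related to Bang's solution of the plank problem [7], which Bakaev and Polyanskii [8] used to bound uncovered volume in terms of total width. Our determinant estimate uses the Alexandrov–Bakelman–Pucci contact-set argument. It can also be viewed as an application to strips of Šverák's quasiconvexity theorem for the truncated determinant [9]. The change of coordinates that follows it is a variant of the normalization of Tyler [10] and Forster [11].

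Section II defines the problem and the order parameter, and Section III develops the geometry. Sections IV and V give lower and upper bounds, which Section VI combines. Section VII lists what remains open.

## II. NOTATION AND PROBLEM FORMULATION

Let $Q\subset\mathbb R^2$ be compact and convex, with area $A>0$ and perimeter $P$. We write $|\cdot|$ for the Euclidean norm, for area, and for the total mass of a measure. The letter $C$ denotes absolute constants.

A vehicle follows a path $p(\tau)$ with Lipschitz velocity and $|\ddot p|\le1/\rho$. A *Dubins vehicle* has $|\dot p|=1$, and a *double integrator* has $|\dot p|\le1$. All theorems hold for either model. Let $L(g,q)$ be the least time needed to reach the point $q$ from the state $g=(p,\dot p)$.

As in [1], a policy $\pi$ is a choice of $m$ trajectories $g_i(\tau)$, $\tau\ge0$, which may leave $Q$. A target appearing at $q$ at time $\tau$ waits
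$$T(\tau,q)=\min_i L(g_i(\tau),q).$$
We use the parameters
$$d=\frac{\rho^2m}{A},\qquad \ell=\Big(\frac{\rho A}{m}\Big)^{1/3},\qquad \varepsilon=\frac\ell\rho=d^{-1/3},\qquad \chi=\frac{\rho P}{A}.$$
Here $d$ is the nonholonomic density of [1], $\ell$ is the scale of the wait at high density, and $\chi$ measures boundary effects.

The *coverage cost* $W_\pi$ is the upper limit, as the horizon grows, of the time average of $A^{-1}\int_QT(\tau,q)\,dq$. The *miss rate* $U_\pi(t)$ is defined in the same way from $A^{-1}|\{q\in Q:T(\tau,q)>t\ell\}|$. Their infima over policies are $W_{\rm opt}$ and $U_{\rm opt}(t)$.

To measure order, fix an angle $\alpha\in(0,\pi/4]$ and a number $r\in(0,1)$. Divide the plane by any grid into square *cells* of side $r\ell$. A uniformly spread team would put about $r^2d^{1/3}$ vehicles in each cell of $Q$. A vehicle's *axis* is its direction of motion in $\mathbb P=\mathbb R/\pi\mathbb Z$. A vehicle is *cruising* if its speed is at least $1/2$, as is always the case for Dubins vehicles.

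**Definition 2.1:** A *flock* is a set of at least $N=\max\{2,r^3d^{1/3}\}$ cruising vehicles in one cell, whose axes lie in an arc of length $\alpha$, and which outnumbers the other cruising vehicles in that cell. Its *lead* is the amount by which it outnumbers them. The *flocking index* $F(\tau)\in[0,1]$ is obtained by taking the largest lead in each cell that has a flock, summing, and dividing by $m$. The lower and upper limits of its time average are $\underline F_\pi$ and $\overline F_\pi$.

At least $mF$ vehicles belong to flocks. For Dubins vehicles with headings $\theta_j$, the usual nematic order parameter satisfies
$$\frac1m\sum_{\text{cells }D}\Big|\sum_{p_j\in D}e^{2\mathrm i\theta_j}\Big|\ \ge\ F-\frac{\alpha^2}2 .$$

Finally, a vehicle is *$\delta$-crowded* if another vehicle lies within distance $\delta\sqrt{A/m}$. Let $K_\pi^\delta$ be the upper limit of the time-averaged fraction of $\delta$-crowded vehicles.

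## III. REACHABLE SETS AND COVERINGS BY STRIPS

We need two elementary properties of the vehicles.

**Lemma 3.1:** (a) After time $s$, a vehicle starting from $(p,\dot p)$ is within $s^2/(2\rho)$ of $p+s\dot p$.

(b) Suppose a vehicle has unit speed, and a point lies $x$ ahead of it and $y\in[0,\rho]$ to one side. If $x\ge\sqrt{2\rho y}$, the point can be reached within time $x+y$.

*Proof:* Part (a) follows by integrating the acceleration bound twice. In (b) we may assume $y>0$. Turn at radius $\rho$ through an angle $\phi$, then go straight. As $\phi$ runs over $(0,\arccos(1-y/\rho)]$, the forward distance at which the path attains offset $y$ takes every value in $[\sqrt{2\rho y-y^2},\infty)$. The path is monotone in both coordinates, so its length is at most $x+y$. ∎

By (a), at high density a reachable set looks like a thin strip when viewed in a small square. We therefore study how much area strips can cover.

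A *strip* is the closed region between two parallel lines. For an axis $\theta$, let $e_\theta$ and $n_\theta$ be unit tangent and normal vectors. For a finite measure $\mu$ on $\mathbb P$, define
$$B(\mu)=\int n_\theta n_\theta^{\mathsf T}\,d\mu(\theta),\qquad M_\alpha(\mu)=\sup_J\,\big(2\mu(J)-|\mu|\big)_+ ,$$
where $J$ ranges over closed arcs of length $\alpha$. Thus $M_\alpha$ is the margin by which some arc holds a majority. For $\alpha=0$ the arcs are points, and $M_\alpha(\mu)\downarrow M_0(\mu)$ as $\alpha\downarrow0$, by compactness.

Let $\Omega$ be a bounded open convex set. A sequence of finite families $\{S_i\}$ of strips, with axes $\theta_i$, has *uniform limit $\mu$ on $\Omega$* if
$$\sum_i\int_{S_i\cap\Omega}\phi(q,\theta_i)\,dq\ \longrightarrow\ \int_\Omega\int_{\mathbb P}\phi(q,\theta)\,d\mu(\theta)\,dq$$
for every $\phi\in C_c(\Omega\times\mathbb P)$. No assumption is made on the widths or on the correlations between strips.

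**Lemma 3.2:** If the families have uniform limit $\mu$ on $\Omega$ and $I-B(\mu)$ is positive definite, then
$$\liminf\Big|\Omega\setminus\bigcup_iS_i\Big|\ \ge\ \det(I-B(\mu))\,|\Omega| .$$

*Proof:* Write $B=B(\mu)$ and $S_i=\{q:n_i\cdot q\in I_i\}$. Choose $h_i\in C^{1,1}(\mathbb R)$ with $h_i''=1_{I_i}$. For the $k$-th family put $\varphi_k(q)=\sum_ih_i(n_i\cdot q)$. This function is convex, and
$$D^2\varphi_k=\sum_i1_{S_i}\,n_in_i^{\mathsf T}.$$
These Hessians are bounded in $L^1_{\rm loc}(\Omega)$ and converge to $B$ as distributions.

Add an affine function to $\varphi_k$ so that its mean and mean gradient on a fixed disc in $\Omega$ equal those of $\frac12q^{\mathsf T}Bq$. By Poincaré's inequality and Rellich's theorem, $\varphi_k\to\frac12q^{\mathsf T}Bq$ in $L^1_{\rm loc}(\Omega)$. By convexity, the convergence is locally uniform.

Fix a compact set $Z\subset\Omega$ and a compact neighborhood $Z'\subset\Omega$ of $Z$. For $z\in Z$, consider
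$$\psi_z(q)=\tfrac12|q|^2-\varphi_k(q)-q\cdot(I-B)z .$$
Uniformly in $(q,z)\in Z'\times Z$, this converges to $\frac12(q-z)^{\mathsf T}(I-B)(q-z)$ plus a function of $z$. Hence, for large $k$, every $\psi_z$ attains its minimum over $Z'$ at an interior point. At that point,
$$\Psi(q):=q-\nabla\varphi_k(q)=(I-B)z .$$
If $X$ is the set of all these minimizers, then $\Psi(X)\supset(I-B)Z$.

The edges of the strips cut $\Omega$ into finitely many open pieces, and $\Psi$ is affine on each. The edges themselves have null image, since $\Psi$ is Lipschitz. On a piece that meets $X$, the matrix $D\Psi=D^2\psi_z$ is positive semidefinite. If that piece lies in some $S_i$, then $n_i^{\mathsf T}D\Psi\,n_i\le0$. So $D\Psi$ is singular there, and the piece has null image.

On each uncovered piece, $\Psi$ is a translation. The uncovered area is therefore at least $|(I-B)Z|$. Let $Z$ exhaust $\Omega$. ∎

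The determinant hardly distinguishes directions that differ by a small angle. A change of coordinates removes this defect. For $0\le\sigma\le v$, let
$$G(v,\sigma)=\Big(1-\frac{v+\sigma}2\Big)_+\Big(1-\frac{v-\sigma}2\Big)_+ .$$

**Lemma 3.3:** If the families have uniform limit $\mu$ on $\Omega$, then
$$\liminf\Big|\Omega\setminus\bigcup_iS_i\Big|\ \ge\ G\big(|\mu|,M_0(\mu)\big)\,|\Omega| .$$

*Proof:* Put $v=|\mu|$. We may assume $v+M_0(\mu)<2$. Fix $\sigma>M_0(\mu)$ with $v+\sigma<2$. For $V\in SL_2(\mathbb R)$, define
$$\mathcal E(V)=\int\log|Ve_\theta|\,d\mu(\theta)+\sigma\log\|V\| .$$
Choose a small $\beta>0$ with $M_{2\beta}(\mu)<\sigma$. We always have $|Ve_\theta|\ge\|V\|^{-1}$. Outside the arc of length $2\beta$ centered at the most contracted axis, we have $|Ve_\theta|\ge\|V\|\sin\beta$. Thus
$$\mathcal E(V)\ge\big(\sigma-M_{2\beta}(\mu)\big)\log\|V\|+v\log\sin\beta,$$
so $\mathcal E$ has a minimizer $V$.

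Let $\mu'$ be the image of $\mu$ under the action of $V$ on axes. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $B(\mu')$, so that $\lambda_1+\lambda_2=v$. Let $Y$ be the symmetric matrix with eigenvalues $1,-1$ on the corresponding eigenvectors.

Replace $V$ by $e^{sY}V$, with $s\ge0$. The integral in $\mathcal E$ has derivative
$$\operatorname{tr}\big(Y(vI-B(\mu'))\big)=-(\lambda_1-\lambda_2)$$
at $s=0$, and the other term increases by at most $\sigma s$. Minimality gives $\lambda_1-\lambda_2\le\sigma$, and hence $\lambda_1<1$.

The map $V$ preserves area, and the families $\{VS_i\}$ have uniform limit $\mu'$ on $V\Omega$. Lemma 3.2 bounds the limiting uncovered fraction below by
$$(1-\lambda_1)(1-\lambda_2)\ge(1-v/2)^2-\sigma^2/4 .$$
Let $\sigma\downarrow M_0(\mu)$. ∎

**Remark 3.4:** The function $G$ is best possible. For $v+\sigma\le2$, equality holds for two transverse families of finely spaced parallel strips with densities $(v\pm\sigma)/2$. In particular, parallel strips of total density one can tile, but if no axis holds a majority, they miss at least a quarter of the area.

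A policy need not produce uniform limits, so we need a version for arbitrary families. For $b\in[0,1]$, put
$$\Lambda_\alpha(\mu)=|\mu|+(1-b)M_\alpha(\mu).$$
This is a supremum of integrals of functions with values in $[0,2]$. It is therefore monotone, positively homogeneous, subadditive, and at most $2|\mu|$. Given a family of strips and a square $D$, put
$$\mu_D=\sum_i|S_i\cap D|\,\delta_{\theta_i}.$$

**Theorem 3.5:** For all $\alpha,\eta>0$ there is an integer $n$ with the following property. Divide any square $E$ into $n^2$ equal squares $D$. For every finite family of strips and every $b\in[0,1]$,
$$\Big|E\setminus\bigcup_iS_i\Big|\ \ge\ \big(b(2-b)-\eta\big)|E|-b\sum_D\Lambda_\alpha(\mu_D). \tag{1}$$

*Proof:* We first check that, for $0\le\sigma\le v$,
$$G(v,\sigma)\ge b(2-b)-b\big(v+(1-b)\sigma\big). \tag{2}$$
Put $x=1-(v+\sigma)/2$ and $y=1-(v-\sigma)/2$, so that $x\le y\le1$. The right side of (2) is $b(2-b)x-b^2(1-y)$, which is nonpositive if $x\le0$. If $x>0$, the difference of the two sides is affine in $y\in[x,1]$. It equals $(x-b)^2$ at $y=x$ and $x(1-b)^2$ at $y=1$. This proves (2).

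All squares below have sides parallel to those of $E$. Write $\bar\mu_D=\mu_D/|D|$. Divide $\mathbb P$ into $k$ equal half-open arcs $J$. Call a square $D$ *$k$-even* if each of its $k^2$ equal subsquares $D'$ satisfies
$$|\bar\mu_{D'}(J)-\bar\mu_D(J)|\le k^{-2}\quad\text{for all }J .$$
We claim that, for some $k=k(\alpha,\eta)\ge2$, every $k$-even square satisfies
$$\frac{|D\setminus\bigcup_iS_i|}{|D|}\ge b(2-b)-b\Lambda_\alpha(\bar\mu_D)-\frac\eta2 . \tag{3}$$
Note that (3) is automatic if $|\bar\mu_D|>2$.

If the claim fails, take counterexamples with $k\to\infty$ and rescale them to the unit square. Along a subsequence, $b$ converges and $\bar\mu_D$ converges weakly to some $\mu$. By evenness, the families have uniform limit $\mu$. An arc centered at a largest atom of $\mu$ shows that $\liminf M_\alpha(\bar\mu_D)\ge M_0(\mu)$. Lemma 3.3 and (2) now give a contradiction.

It remains to find a scale at which most squares satisfy (3), which we do by an energy-increment argument. Subdivide $E$ repeatedly, so that generation $j$ has $k^{2j}$ squares. Define
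$$Z_j=k^{-2j}\sum_{D\text{ in generation }j}\ \sum_Je^{-\bar\mu_D(J)}\ \in[0,k].$$
Since $\bar\mu_D(J)$ is the average of its values on the children of $D$, each square contributes a nonnegative Jensen gap to $Z_{j+1}-Z_j$.

Call $D$ *bad* if $|\bar\mu_D|\le2$ and $D$ is not $k$-even. For a bad square, the children's values lie in $[0,2k^2]$, and one of them differs from its mean by more than $k^{-2}$. Its Jensen gap is therefore at least $\gamma=\frac12e^{-2k^2}k^{-6}$. Hence the fraction of bad squares in generation $j$ is at most $(Z_{j+1}-Z_j)/\gamma$.

Take $j_0=\lceil2k/(\gamma\eta)\rceil$ and $n=k^{j_0}$. In some generation $j<j_0$, the bad fraction is at most $\eta/2$. Inequality (3) holds on the other squares, and fails by at most $1$ on bad ones. Summing gives (1) for generation $j$. Subadditivity of $\Lambda_\alpha$ then gives it for generation $j_0$. ∎

## IV. LOWER BOUNDS

For $t\ge0$ and $f\in[0,1]$, put $v=t^3/3$ and
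$$u(t,f)=\max_{0\le b\le1}\big[b(2-b)-bv-b(1-b)fv\big]. \tag{4}$$
This vanishes if $(1+f)v\ge2$, and in particular if $t\ge2$. Otherwise,
$$u(t,f)=\frac{\big(1-(1+f)v/2\big)^2}{1-fv}=1-v+\frac{(1-f)^2v^2}{4(1-fv)} . \tag{5}$$
The term $1-v$ is what a count of reachable areas gives. The last term is the penalty for disorder. Define
$$\Phi(f)=\int_0^2u(t,f)\,dt .$$
By (4), $\Phi$ is nonincreasing.

**Theorem 4.1:** Given $\alpha$ and $\eta>0$, there is $r_0>0$, and for each $r\le r_0$ there is $d_0$, with the following property. If $d\ge d_0$ and $\ell\le A/P$, every policy satisfies
$$U_\pi(t)\ge u(t,\underline F_\pi)-\eta\quad(0\le t\le2),\qquad W_\pi\ge\big(\Phi(\underline F_\pi)-\eta\big)\ell .$$
The constants $r_0$ and $d_0$ do not depend on $Q$.

*Proof:* Rescale length and time so that $\ell=1$. The acceleration bound is then $\varepsilon$, while $m=A/\varepsilon$ and $P\le A$.

Take $n$ from Theorem 3.5 for the parameters $(\alpha/2,\eta)$. Group the cells into square *blocks* of side $h=nr$. We may assume $\sqrt\varepsilon\le r\le h\le1$ and $4\varepsilon\le\sin(\alpha/4)$. Let $Q'$ be the union of the blocks contained in $Q$. Every point of $Q\setminus Q'$ is within $\sqrt2h$ of $\partial Q$, so convexity gives
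$$|Q\setminus Q'|\le\sqrt2\,hP\le\sqrt2\,hA .$$
All sums over cells or blocks below are restricted to $Q'$.

Fix $\tau\ge0$, $t\in[0,2]$ and $b\in[0,1]$. Let $c_i$ and $\theta_i$ be the speed and axis of vehicle $i$ at time $\tau$, with $\theta_i$ arbitrary if $c_i=0$. Its *line* is the line through $p_i(\tau)$ with axis $\theta_i$. Put $z_i(s)=p_i(\tau)+s\dot p_i(\tau)$. By Lemma 3.1(a), any point that the vehicle can occupy at time $\tau+s$, with $s\le2$, is within $\varepsilon s^2/2\le2\varepsilon$ of $z_i(s)$.

*Step 1: Replacing reachable sets by strips.* Call vehicle $i$ *grazing* if $z_i([0,2])$ comes within $2\varepsilon$ of a grid line whose axis is within $\sqrt\varepsilon$ of $\theta_i$. Everything such a vehicle can reach within time $2$ lies within $6\sqrt\varepsilon$ of that grid line. Together, the grazing vehicles therefore cover at most $CA\sqrt\varepsilon/r$ of $Q'$.

For a nongrazing vehicle $i$ and a block $E$, let $s_{iE}$ be the largest $s\in[0,t]$ with $\operatorname{dist}(z_i(s),E)\le2\varepsilon$. Let $S_{iE}$ be the strip of width $\varepsilon s_{iE}^2$ centered on the vehicle's line. If there is no such $s$, omit the strip. Then $S_{iE}$ contains every point of $E$ that vehicle $i$ can reach within time $t$.

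Apply Theorem 3.5 in each block. With $\mu_D=\sum_i|S_{iE}\cap D|\,\delta_{\theta_i}$ for $D\subset E$, we obtain
$$\frac{|\{q\in Q:T(\tau,q)>t\}|}{A}\ge b(2-b)-\frac bA\sum_D\Lambda_{\alpha/2}(\mu_D)-\eta-C\omega, \tag{6}$$
where $\omega=h+\sqrt\varepsilon/r$.

*Step 2: The strips in a cell belong to vehicles about to pass through it.* We claim that
$$|S_{iE}\cap D|\le\varepsilon c_i\int_0^ts^2\,1\{p_i(\tau+s)\in D\}\,ds+e_{iD}, \tag{7}$$
where $e_{iD}\ge0$ and $\sum_De_{iD}\le C\varepsilon\omega$ for each nongrazing $i$.

Slice $\bigcup_E(S_{iE}\cap E)$ perpendicularly to the vehicle's line. The slice through a point $z$ of the line lies within $2\varepsilon$ of $z$. If it meets $S_{iE}\cap E$, then
$$|z-z_i(s_{iE})|\le\sqrt2h+4\varepsilon\le6h. \tag{8}$$
There are three kinds of slices.

- Slices with $z\notin z_i([0,t])$ have total area at most $48\varepsilon h$, by (8). This settles the case $c_i=0$.
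- Consider the points of $z_i([0,t])$ within $2\varepsilon$ of a grid line. At most $C/r$ grid lines are involved. Each accounts for length at most $C\sqrt\varepsilon$, because the vehicle is not grazing. These slices have total area at most $C\varepsilon\sqrt\varepsilon/r$.
- For every other $z=z_i(s)$, both the slice and the actual position $p_i(\tau+s)$ lie in the cell containing $z$. By (8), the slice has length at most $\varepsilon s_{iE}^2\le\varepsilon s^2+24\varepsilon h/c_i$.

Integrating the last bound against arc length $c_i\,ds$ proves (7).

*Step 3: Counting majorities.* Define, using all vehicles,
$$\nu_{D,s}=\sum_{i:\,p_i(\tau+s)\in D}c_i\,\delta_{\theta_i}.$$
By (7), the properties of $\Lambda$, and $\varepsilon m=A$,
$$\sum_D\Lambda_{\alpha/2}(\mu_D)\le\varepsilon\int_0^ts^2\sum_D\Lambda_{\alpha/2}(\nu_{D,s})\,ds+CA\omega . \tag{9}$$

A vehicle that is not cruising at time $\tau+s$ has $c_i\le\frac12+2\varepsilon$. It adds at most $1+4\varepsilon$ to $\Lambda_{\alpha/2}(\nu_{D,s})$.

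For a cruising vehicle, monotonicity lets us raise $c_i$ to $1$. Its axis has moved by at most $\arcsin4\varepsilon\le\alpha/4$ since time $\tau$. So the margin $M_{\alpha/2}$ of the old axes of the cruising vehicles is at most the margin $M_\alpha$ of their current axes. The latter is either the lead of a flock or less than $N$. Since $Q'$ has at most $A/r^2$ cells,
$$\sum_D\Lambda_{\alpha/2}(\nu_{D,s})\le(1+4\varepsilon)m+(1-b)\,mF(\tau+s)+NA/r^2 .$$
Also $\varepsilon N/r^2\le r+2\varepsilon/r^2\le2\omega$. Combining this with (6) and (9) gives
$$\frac{|\{q\in Q:T(\tau,q)>t\}|}{A}\ge b(2-b)-\frac{bt^3}3-b(1-b)\int_0^ts^2F(\tau+s)\,ds-\eta-C\omega . \tag{10}$$

*Step 4: Averaging.* Choose $r_0$, and then $d_0$, so that $C\omega\le\eta$. Average (10) over $\tau$ along horizons on which the average of $F$ tends to $\underline F_\pi$. The shift by $s\le2$ has a vanishing effect, uniformly in $t$ and $b$.

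Choosing $b$ as in (4) gives the first assertion with error $2\eta$. Integrating over $t\in[0,2]$ before passing to the limit gives the second with error $4\eta$. Replace $\eta$ by $\eta/4$. ∎

**Remark 4.2:** In (5), substitute $t=(6/(1+f))^{1/3}x$ and expand the denominator. This gives
$$\Phi(f)=\Big(\frac6{1+f}\Big)^{1/3}\sum_{k\ge0}\frac{18}{(3k+1)(3k+4)(3k+7)}\Big(\frac{2f}{1+f}\Big)^k .$$
Using the first six terms for $f=\frac12$, we get
$$\Phi(0)=\tfrac9{14}\,6^{1/3}>1.1681,\qquad \Phi(\tfrac12)>1.1085 . \tag{11}$$
The endpoint $\Phi(1)=\frac34\,3^{1/3}\approx1.0817$ is the constant of [1, Theorem 4.5].

We next treat low density. Let $H_k$ be the least mean distance from a uniform point of $Q$ to a set of $k$ points. It is classical that $H_k\sqrt{k/A}\to c_{\rm hex}\approx0.377$ as $k\to\infty$; see [12].

**Theorem 4.3:** For every $\eta\in(0,1)$ there is $m_1(Q,\eta)$ such that, for $m\ge m_1$ and $\delta>0$, every policy satisfies
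$$W_\pi\ge\Big[(1-\eta)\,c_{\rm hex}\big(1+\tfrac14K_\pi^\delta\big)-\delta\Big]\sqrt{A/m}.$$

*Proof:* Suppose that $\kappa m$ vehicles are $\delta$-crowded at a given time. Join two vehicles if they are within $\delta\sqrt{A/m}$ of each other. Two-color a spanning forest of the crowded vehicles and delete the larger color class.

At most $m(1-\kappa/2)$ vehicles remain, and every deleted vehicle has a remaining neighbor. Travel time is at least distance, so the mean wait at this time is at least
$$H_{\lfloor m(1-\kappa/2)\rfloor}-\delta\sqrt{A/m}.$$
Use the limit for $H_k$ and the inequality $(1-\kappa/2)^{-1/2}\ge1+\kappa/4$, and average over time. ∎

## V. ALGORITHMS AND UPPER BOUNDS

At low density we use the Median Circling policy, for which [1, Theorem 5.1] gives
$$W_{\rm opt}\le H_m+3.76\,\rho. \tag{12}$$
At high density we need a policy that beats the constants in (11). The guarantee $1.24$ for Strip Loitering in [1] is too large. We modify that policy by staggering adjacent lanes. Both policies use Dubins paths, so they are admissible in either model.

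### The Staggered Lanes policy

Fix $\kappa\in\{5,17/2\}$ and a length $a$, to be chosen below. Put
$$w=\frac{\kappa a^2}{2\rho},\qquad k=\lceil2\rho/w\rceil,\qquad H=kw .$$
We will have $a,w\le\rho$, so that $2\rho\le H\le3\rho$.

Divide the plane into horizontal bands of height $2H$. In each band that meets $Q$, take the smallest rectangle of full band height containing its part of $Q$. Draw $2k$ horizontal lanes at heights $(j-\frac12)w$ above the bottom of the band. Extend them at least $5a$ beyond both ends of the rectangle.

For $1\le j\le k$, join lanes $j$ and $j+k$ by two semicircles of radius $H/2\ge\rho$. The resulting loops are vertical translates of one another. Lengthen them equally, by less than $2a$, so that their length is a multiple of $2a$.

Vehicles run counterclockwise at unit speed, spaced $2a$ apart on each loop. Successive loops are offset by $a$. Spare vehicles move arbitrarily.

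**Theorem 5.1:** If $\chi\le1$ and $d\ge C$, then
$$W_{\rm opt}\le\big(c_*+C(\chi+\varepsilon)\big)\ell,\qquad c_*=\frac{115}{51}\Big(\frac2{17}\Big)^{1/3}<1.1049 . \tag{13}$$
Under the same conditions, for $0\le t\le(8/5)^{1/3}$,
$$U_{\rm opt}(t)\le1-t^3/3+C(\chi+\varepsilon). \tag{14}$$

*Proof:* The rectangles lie within vertical distance $2H$ of $Q$, so their total area is at most $(1+C\chi)A$. A rectangle of length $X$ uses at most $k(2X+C\rho)/(2a)$ vehicles, and there are at most $P/(2H)+2$ rectangles. The total number of vehicles used is therefore at most
$$\frac{(1+C_0\chi)A}{2aw}=\frac{(1+C_0\chi)\rho A}{\kappa a^3}$$
for an absolute constant $C_0$.

Choose $a=((1+C_0\chi)/\kappa)^{1/3}\ell$. Then $m$ vehicles suffice, $w\le C\varepsilon\ell$, and $a,w\le\rho$ for large $d$. It is enough to bound the mean wait and the miss rate over the rectangles.

By Lemma 3.1(b), the wait is everywhere at most $5a+w$. Except for a fraction $1/k\le C\varepsilon^2$, each rectangle lies between adjacent lanes with the same direction of travel. Consider such a point, at distances $y$ and $w-y$ from the two lanes, and put
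$$\xi=\sqrt{2\rho y}/a,\qquad\zeta=\sqrt{2\rho(w-y)}/a,\qquad\text{so that }\xi^2+\zeta^2=\kappa .$$
Call a vehicle at longitudinal distance $xa$ behind the point *eligible* if $x\ge\xi$ on the first lane, or $x\ge\zeta$ on the second. By Lemma 3.1(b), an eligible vehicle arrives within time $xa+w$.

For (13), take $\kappa=17/2$. By symmetry assume $\xi\le\zeta$, so that $\xi^2$ is uniform on $[0,17/4]$. Over time, the first eligible vehicle on the nearer lane has $x$ uniform on $[\xi,\xi+2]$. The other lane has a vehicle at $x-1$, which is eligible for a fraction $\frac12(1+\xi-\zeta)_+$ of the time. Using the better of these two vehicles gives the mean value
$$\frac4{17}\int_0^{17/4}\Big[1+\sqrt z-\tfrac12\Big(1+\sqrt z-\sqrt{17/2-z}\Big)_+\Big]dz=1+\frac4{17}\cdot\frac{16}3=\frac{115}{51},$$
where the positive part is nonzero exactly for $z>9/4$. Multiplying by $a$ proves (13).

For (14), take $\kappa=5$ and $x_0=(t\ell-w)_+/a\le2$. The deadline is met if the first lane has a vehicle with $x\in[\xi,x_0]$, or the second has one with $x'\in[\zeta,x_0]$.

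If both occur, then $|x-x'|=1$ and $x^2+x'^2\ge5$. This forces $\{x,x'\}=\{1,2\}$, which happens on a null set of times. So the deadline is met for at least the fraction
$$\tfrac12(x_0-\xi)_++\tfrac12(x_0-\zeta)_+$$
of the time. Averaging over $\xi^2\in[0,5]$ gives $x_0^3/15\ge t^3/3-C(\chi+\varepsilon)$. ∎

**Remark 5.2:** The order $m^{-1/3}$ requires no coordination. Let each Dubins vehicle circle at radius $\rho$, with a uniform random phase, around an independent uniform point of the $3\rho$-neighborhood of $Q$. Let $A'$ be the area of that neighborhood. Headings over $Q$ are then independent and uniform. By [1, Eq. (3)], a target waits longer than $s\le\pi\rho/2$ with probability $(1-s^3/(3\rho A'))^m$. For fixed $\rho$ and $m\to\infty$, the expected cost is therefore asymptotic to
$$\Gamma(4/3)\,(3\rho A'/m)^{1/3}\approx1.288\,(A'/A)^{1/3}\ell .$$

## VI. THE PHASE TRANSITION

We now combine the bounds to describe all near-optimal policies.

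**Theorem 6.1:** There are absolute constants $\chi_0,d_1,\delta>0$ for which the following holds. Fix $\alpha$, and let $r\le r_0(\alpha)$. Let $\pi$ be any policy with $W_\pi\le1.003\,W_{\rm opt}$.

(i) *Territorial regime.* If $m\ge m_1(Q)$ and $d\le d_1$, then
$$\overline F_\pi\le K^\delta_\pi<0.02 .$$

(ii) *Gregarious regime.* If $\chi\le\chi_0$ and $d\ge d_2(\alpha,r)$, then
$$\underline F_\pi>1/2 .$$

Moreover, if $\chi\le\chi_0$ and $d\ge d_2(\alpha,r)$, every policy $\pi'$ with $\underline F_{\pi'}=0$ has $W_{\pi'}\ge1.057\,W_{\rm opt}$.

*Proof:* (i) By (12), for large $m$,
$$W_{\rm opt}\le\big[(1+\eta)c_{\rm hex}+3.76\sqrt d\,\big]\sqrt{A/m}.$$
Theorem 4.3 then gives $K_\pi^\delta\le0.012+C(\eta+\delta+\sqrt d)$ for small $\eta$. This is less than $0.02$ when $\eta$, $\delta$ and $d_1$ are small. A cell has diameter at most $\sqrt2\,d^{1/6}\sqrt{A/m}$. After decreasing $d_1$, every member of a flock is $\delta$-crowded.

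(ii) By (13), $W_{\rm opt}\le1.105\,\ell$ when $\chi_0$ is small and $d$ is large. Also $\ell\le\rho\le A/P$. Apply Theorem 4.1 with $\eta=10^{-4}$. If $\underline F_\pi\le1/2$, then (11) gives
$$W_\pi\ge1.1084\,\ell>1.003\cdot1.105\,\ell,$$
a contradiction. If $\underline F_{\pi'}=0$, it gives $W_{\pi'}\ge1.168\,\ell>1.057\cdot1.105\,\ell$. ∎

**Remark 6.2:** For fixed $Q$ and sufficiently small fixed $\rho$, both regimes occur as $m$ increases. The tolerance $\alpha$ can be arbitrarily small. Each flock in (ii) has at least $r^3d^{1/3}$ members, so flock size grows without bound. The conclusion holds even for double integrators, which are free to stop and wait.

When targets expire quickly, the area bound is attainable, and the penalty in (5) forces complete alignment.

**Theorem 6.3:** Fix $\alpha$, $\eta>0$ and $0<t\le(8/5)^{1/3}$. There are $\chi_0,r_0>0$, and for each $r\le r_0$ a number $d_0$, such that $\chi\le\chi_0$ and $d\ge d_0$ imply
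$$\big|U_{\rm opt}(t)-(1-t^3/3)\big|\le\eta .$$
Under the same conditions, every policy satisfies
$$\underline F_\pi\ \ge\ 1-\frac6{t^3}\sqrt{U_\pi(t)-U_{\rm opt}(t)+\eta}\,.$$

*Proof:* Here $v=t^3/3\le8/15$, so (5) applies for every $f$. Theorem 4.1 gives
$$U_\pi(t)\ge1-\frac{t^3}3+\frac{t^6}{36}(1-\underline F_\pi)^2-\frac\eta2 .$$
For small $\chi$ and large $d$, (14) gives $U_{\rm opt}(t)\le1-t^3/3+\eta/2$. Both assertions follow. ∎

Thus, when the best attainable success rate is a fixed number in $(0,8/15]$, an asymptotically optimal dense team in a large region must keep almost all its vehicles in flocks almost all the time.

## VII. CONCLUSIONS

In a convex region that is large compared with the turning radius, efficient coverage requires a sparse team to disperse and a dense team to align. The reason is geometric. Short-time reachable sets are thin, and thin sets without a locally dominant axis must overlap substantially, however they are positioned. This proves, within the model of [1], that efficiency alone can produce collective order.

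Several questions remain open. We have shown that the order parameter takes separated values in two density ranges, but not that it has a singularity at one critical density. Our high-density threshold comes from a compactness argument, so it cannot be compared with the numerical estimates in [1]. The order we obtain is local and concerns axes, so it allows neighboring lanes to run in opposite directions. Finally, for the mean wait we prove alignment of a majority. We do not know whether it must be asymptotically complete, as it is for short deadlines.
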